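# Joint Variable Screening in Accelerated Failure Time Models: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fang and Xu (2020) screen ultrahigh-dimensional survival data using a weighted projection estimator, and claim sure screening and screening consistency without a marginal correlation condition. These claims are false. A normal design with condition number three meets all of their assumptions, yet an active covariate is lost with probability tending to one. We give a short proof of a corrected theorem. Under the original assumptions, in the range of exponents where the claimed bounds can be informative, each coordinate of the estimator concentrates around an explicit deterministic value. Two added conditions on these values restore the claims, with the original thresholds and rates. The only loss is a factor of one half in one exponent of the consistency bound, and it does not occur for sub-Gaussian or sub-exponential errors. If the error tail bound vanishes at infinity, the added conditions are also necessary for consistency over the original range of thresholds.

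*Key words and phrases:* Inverse probability weighting, martingale inequality, minimum-norm interpolation, sure screening, survival data.

## 1. Introduction

Gene expression studies with a censored survival outcome usually record far more covariates than subjects. Screening discards most of these covariates before a model is fitted. A covariate lost at this stage cannot be recovered later, so it matters exactly when a screening rule keeps all of the active ones.

Write $T$ for the survival time, $C$ for the censoring time, and $\boldsymbol X\in\mathbb R^p$ for the covariates, where $p=p_n$. We observe $n$ independent copies of $(T\wedge C,\Delta,\boldsymbol X)$, with $\Delta=I(T\le C)$. The accelerated failure time model is

$$
Y=\log T=U+\varepsilon,\qquad U=\boldsymbol X^{\mathsf T}\boldsymbol\beta_\star,\qquad E\varepsilon=0. \tag{1.1}
$$

The target is the set $\mathcal M_\star=\{j:\beta_{\star j}\ne0\}$, of size $s_n\ge1$.

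Marginal screening (Fan and Lv, 2008; Song et al., 2014) requires every active covariate to be marginally associated with the outcome. Wang and Leng (2016) proposed the high-dimensional ordinary least squares projection (HOLP) to remove this requirement, and Fang and Xu (2020) adapted it to censored data. The theory of HOLP rests on a bound for the off-diagonal entries of a random projection, derived from distributions on Stiefel manifolds; see Lemma 3 of Wang, Leng, and Dunson (2015). Wang, Leng, and Boot (2021) later published a note on the HOLP paper. We have not been able to consult that note, and we claim no priority for the uncensored case. Nor have we seen the supplementary proofs of Fang and Xu. Our counterexample concerns only their statements.

**Theorems 1 and 2 of Fang and Xu (2020) are false as stated, so no proof of them at full strength exists.** We disprove them, and then prove a corrected version for the same estimator. We keep their assumptions, read as in Remark 1 below, and add two conditions on the signal. The corrected theorem allows non-normal elliptical designs and every dimension $p>m_0n$, with $m_0>1$.

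The proof needs no distribution theory on Stiefel manifolds. After a rescaling of the rows, one identity for the effect of adding an observation gives both the mean and the fluctuation of the estimator. The identity is due to Greville (1960). Our calculation of the mean follows the idea of Dereziński et al. (2020), who used it for expected projections. Leave-one-out martingales are standard in random matrix theory; see, for example, Misiakiewicz and Saeed (2024). For a distributional theory of minimum-norm interpolators in linear models, see Han and Xu (2023).

Section 2 recalls the method. Section 3 gives the counterexample and the corrected theorems, and Section 4 examines the added conditions. Section 5 concludes. Complete proofs follow in the Supplementary Material.

## 2. The Joint Screening Method

Throughout, $C$ is independent of $(T,\boldsymbol X)$, and $P(T=C)=0$. Let $G(t)=P(\log C\ge t)$, with Kaplan–Meier estimator $\widehat G$, and put

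$$
\widehat Y_i=\Delta_iY_i/\widehat G(Y_i),\qquad W_i=\Delta_iY_i/G(Y_i).
$$

All such ratios are zero when $\Delta_i=0$. Let $\mathbf X$ be the $n\times p$ design matrix, and write $\mathbf A^+=\mathbf A^{\mathsf T}(\mathbf A\mathbf A^{\mathsf T})^{-1}$ for a matrix of full row rank. The estimator is

$$
\widehat{\boldsymbol\beta}=\mathbf X^+\widehat{\boldsymbol Y}, \tag{2.1}
$$

which is the shortest solution of $\mathbf X\boldsymbol\beta=\widehat{\boldsymbol Y}$. The method retains either $\mathcal M_{\gamma_n}=\{j:|\widehat\beta_j|\ge\gamma_n\}$ or the set $\mathcal M_{d_n}$ of the $d_n$ coordinates that are largest in absolute value.

## 3. The Sure Screening Properties

The covariates have mean zero, unit variances, and covariance matrix $\Sigma$. Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\Sigma$, and let $K=\lambda_+/\lambda_-$. Put $\boldsymbol Z=\Sigma^{-1/2}\boldsymbol X$ and $\mathbf Z=\mathbf X\Sigma^{-1/2}$. The symbol $\lesssim$ hides a constant that does not depend on $n$, $p$, or the coordinate $j$.

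**Definition 1.** *A centered law has a $q$-exponential tail if $P(|\sum_ia_i\xi_i|>t)\le e^{1-q(t)}$ for all $t>0$, all finite independent samples $(\xi_i)$ from that law, and all unit vectors $(a_i)$.*

The assumptions of Fang and Xu are as follows.

**A1.** The vector $\boldsymbol Z$ is spherically symmetric, and $p>m_0n$ with $m_0>1$. With probability at least $1-e^{-M_1n}$, all eigenvalues of $\mathbf Z\mathbf Z^{\mathsf T}/p$ lie in $[1/m_1,m_1]$.

**A2.** The error $\epsilon=\Delta\varepsilon/G(Y)$ has mean zero and standard deviation $\sigma$. The conditional laws of $\epsilon/\sigma$ given $\boldsymbol X$ have $q$-exponential tails, with a common $q$.

**A3.** For some $\kappa,\nu,\tau\ge0$, we have $\min_{j\in\mathcal M_\star}|\beta_{\star j}|\gtrsim n^{-\kappa}$, $s_n\lesssim n^\nu$, and $K\lesssim n^\tau$.

**A4.** We have $C\le C_{\max}$, $\delta_1=P(C=C_{\max})>0$, and $\delta_2=P(T<C_{\max})\in(0,1)$.

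**A5.** Both $\operatorname{Var}(Y)$ and the sub-exponential norm of $U$ are bounded.

**Remark 1.** We treat $\delta_1$, $\delta_2$, and $q$ as fixed. We assume that $5\tau+2\kappa<1$ and $\sup q>1$, because otherwise the claimed bounds below say nothing. We read A2 as supplying the inequality of Definition 1 for $\epsilon_1/\sigma,\dots,\epsilon_n/\sigma$ conditionally on $\mathbf X$, although their conditional laws may differ.

**Remark 2.** Let $y_0=\log C_{\max}$. Then

$$
E\{\Delta/G(Y)\mid\boldsymbol X,Y\}=I(Y\le y_0). \tag{3.1}
$$

Independent normal errors therefore give $E\epsilon<0$, and so violate A2, although Fang and Xu intend to cover them. To include these errors, we use the following weaker assumption.

**A2′.** For a constant $\sigma_0$, we have $E(\epsilon^2\mid\boldsymbol X)\le\sigma_0^2$. Moreover, $\tilde\epsilon_i=\epsilon_i-E(\epsilon_i\mid\boldsymbol X_i)$ satisfies $P(|\sum_ia_i\tilde\epsilon_i|>\sigma_0t\mid\mathbf X)\le e^{1-q(t)}$ for all $t>0$ and all unit vectors $(a_i)$.

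Given A4 and A5, A2 implies A2′. Indeed, $\sigma^2\le E\varepsilon^2/\delta_1\lesssim1$. Taking equal weights in Definition 1, at a point where $q>1$, and applying the central limit theorem gives $\operatorname{Var}(\epsilon\mid\boldsymbol X)\lesssim\sigma^2$.

For a constant $M>0$, define

$$
r_n=\frac{n^{1-\tau-\kappa}}{p\sqrt{\log n}},\qquad t_n=\frac{\sqrt M\,n^{1/2-2\tau-\kappa}}{\sqrt{\log n}},
$$

$$
\zeta_n=\exp\Big(-\frac{Mn^{1-5\tau-2\kappa-\nu}}{\log n}\Big)+\exp\big(-Mn^{1/4-\tau-\kappa/2}\big).
$$

Call $\gamma_n$ *admissible* if $\gamma_n/r_n\to\infty$ and $\gamma_n/(r_n\sqrt{\log n})\to0$. For admissible $\gamma_n$ and $d_n\asymp n^\iota$, with $\iota\in(\nu,1]$, consider the events

$$
\mathcal S_1=\{\mathcal M_\star\subset\mathcal M_{\gamma_n}\},\qquad
\mathcal S_2=\Big\{\min_{j\in\mathcal M_\star}|\widehat\beta_j|>\gamma_n>\max_{j\notin\mathcal M_\star}|\widehat\beta_j|\Big\},\qquad
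\mathcal S_3=\{\mathcal M_\star\subset\mathcal M_{d_n}\}.
$$

Theorem 1 of Fang and Xu asserts that A1–A5 imply $P(\mathcal S_1)=1-O\{\zeta_n+s_ne^{-q(t_n)}\}$. Their Theorem 2 asserts the same bound for $\mathcal S_2$ and $\mathcal S_3$, provided that

$$
\log p=o\Big(\min\Big\{\frac{n^{1-5\tau-2\kappa-\nu}}{\log n},\ n^{1/4-\tau-\kappa/2},\ q(t_n)\Big\}\Big). \tag{3.2}
$$

All three assertions fail.

**Proposition 1.** *Let $p=n^3$ and $\boldsymbol X\sim N(\mathbf 0,\Sigma)$, where $\Sigma$ is the identity except that $\Sigma_{12}=\Sigma_{21}=1/2$. Let $U=X_1-X_2/2$ and $\varepsilon=\xi\min(|U|,1)/2$, where $\xi$ is an independent random sign. Let $C$ be the minimum of $1$ and an independent standard exponential variable. Then A1–A5 and (3.2) hold, with $\kappa=\nu=\tau=0$ and $q(t)$ proportional to $t^2$. Nevertheless, $P(\mathcal S_l)\to0$ for $l=1,2,3$.*

*These probabilities also tend to zero if $\varepsilon$ is an independent $N(0,1)$ variable, with or without censoring.*

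Thus, the failure is not caused by censoring or by the centering in A2. The proof also shows that the $(1,2)$ entry of $\mathbf X^+\mathbf X$ is $\{1/2+o_P(1)\}n/p$. The HOLP argument requires it to be of order $\sqrt n/p$.

We now identify what (2.1) estimates. Let $\mathbf Q$ be the projection onto the orthogonal complement of $n-1$ independent $N(\mathbf 0,\Sigma)$ vectors, and define

$$
\mathbf H=nE\Big\{\frac{\mathbf Q}{\operatorname{tr}(\mathbf Q\Sigma)}\Big\},\qquad
\boldsymbol\omega=E\{w(\boldsymbol X)\boldsymbol XW\},\qquad
\bar{\boldsymbol\beta}=\mathbf H\boldsymbol\omega. \tag{3.3}
$$

Here, $w=1$ if $\boldsymbol X$ is normal, and $w=p\|\boldsymbol Z\|^{-2}I(\|\boldsymbol Z\|^2\ge p/m_1)$ otherwise. The matrix $\mathbf H$ depends only on $n$ and $\Sigma$, and equals $(n/p)\mathbf I$ when $\Sigma=\mathbf I$. The vector $\boldsymbol\omega$ consists of weighted marginal covariances with $W$.

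**Theorem 1.** *Assume A1, A2′, and A3–A5, with the conventions of Remark 1. Fix $M>0$, and let $k_n=\min(n^{1/3},\,2Mn^{1-5\tau-2\kappa}/\log n)$. There is a constant $M_3$ such that, for all large $n$ and every $j$,*

$$
P\big(|\widehat\beta_j-\bar\beta_j|>M_3r_n\big)\lesssim e^{-k_n}+e^{-q(t_n)}.
$$

The missing conditions can now be read off.

**A6.** $\min_{j\in\mathcal M_\star}|\bar\beta_j|\gtrsim n^{1-\tau-\kappa}/p$ for all large $n$.

**A7.** $\max_{j\notin\mathcal M_\star}|\bar\beta_j|=O(r_n)$.

**Theorem 2.** *Under the assumptions of Theorem 1, the following hold for every fixed $M>0$.*

*(a) If A6 holds, then $P(\mathcal S_1)=1-O\{\zeta_n+s_ne^{-q(t_n)}\}$.*

*(b) If A6, A7, and (3.2) hold, then $P(\mathcal S_2\cap\mathcal S_3)=1-O\{\zeta_n+e^{-q(t_n)/2}\}$. If also $q(Lt)\ge2q(t)$ for some $L>1$ and all large $t$, the last term improves to $e^{-q(t_n)}$.*

*(c) Suppose that $q(t)\to\infty$ as $t\to\infty$. If $P(\mathcal S_1)\to1$ for every admissible $\gamma_n$, then A6 holds. If $P(\mathcal S_2)\to1$ for every admissible $\gamma_n$, then A6 and A7 hold.*

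Part (a) gives the bound claimed by Fang and Xu. So does part (b) under the extra condition on $q$, which holds for the sub-Gaussian and sub-exponential choices of $q$. For general $q$, we obtain only the exponent $q/2$, which is also the form stated by Wang and Leng (2016).

## 4. The Signal Conditions

We first give a setting in which A6 and A7 are automatic.

**Proposition 2.** *Assume A1 and A3–A5, and let $\boldsymbol\beta_\star$ be an eigenvector of $\Sigma$. Suppose that either*

*(i) A2 holds, and the conditional law of $\varepsilon$ given $\boldsymbol X$ depends only on $U$; or*

*(ii) $\boldsymbol X$ and $\varepsilon$ are normal and independent.*

*Then $\bar{\boldsymbol\beta}$ equals $\boldsymbol\beta_\star$ times a scalar that is $\gtrsim n^{1-\tau}/p$. In particular, A2′, A6, and A7 hold.*

The eigenvector condition holds whenever each active covariate is uncorrelated with every other covariate. The inactive ones may be correlated among themselves. Case (ii) includes the example in Remark 1 of Fang and Xu, for which their conclusions are therefore correct.

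In high dimensions, however, the added conditions are marginal conditions.

**Proposition 3.** *Under the assumptions of Theorem 1, if $p\ge n^{3/2}$, then $\|\bar{\boldsymbol\beta}-(n/p)\boldsymbol\omega\|=O(r_n)$. Hence, A6 and A7 are equivalent, respectively, to*

$$
\min_{j\in\mathcal M_\star}|\omega_j|\gtrsim n^{-\tau-\kappa}\qquad\text{and}\qquad\max_{j\notin\mathcal M_\star}|\omega_j|=O\big(n^{-\tau-\kappa}/\sqrt{\log n}\big).
$$

## 5. Discussion

Under the stated assumptions, the projection estimator tracks $\mathbf H\boldsymbol\omega$, which need not have the same support as $\boldsymbol\beta_\star$. When $p\ge n^{3/2}$, thresholding it requires the kind of marginal condition that it was designed to avoid.

This does not contradict the gains that Fang and Xu observe in simulations with equicorrelated covariates. Such designs have a condition number of order $p$, which is outside the range $5\tau+2\kappa<1$. A theory for designs with a few very large eigenvalues would need a different assumption in place of A3.

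## Supplementary Material

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_r$ for the $L^r$ norm, and $\boldsymbol e_j$ for a coordinate vector. The letter $c$ denotes positive constants, and $n$ is large. Because $\operatorname{tr}\Sigma=p$, we have $\lambda_-\le1\le\lambda_+$. Thus, $\lambda_+$, $1/\lambda_-$, and $\sqrt{\lambda_+}/\lambda_-$ are all at most $K$.

### S1. Standard inequalities

In F1 and F2, $\boldsymbol\Gamma$ is a $u\times v$ matrix of independent standard normal variables, with $u\le v$.

**F1** (Vershynin, 2010, Corollary 5.35). With probability at least $1-2e^{-t^2/2}$, all $u$ singular values of $\boldsymbol\Gamma$ are within $\sqrt u+t$ of $\sqrt v$.

**F2** (Halko, Martinsson, and Tropp, 2011, Proposition 10.4). If $u\ge2$, $v-u\ge4$, and $t\ge1$, then $P\{\|\boldsymbol\Gamma^+\|\ge et\sqrt v/(v-u+1)\}\le t^{-(v-u)}$.

**F3** (Pinelis, 1994, Theorem 4.1). For real martingale differences $D_i$ and $k\ge2$, with an absolute implied constant,

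$$
\Big\|\sum_iD_i\Big\|_k\lesssim\sqrt k\,\Big\|\sum_iE_{i-1}D_i^2\Big\|_{k/2}^{1/2}+k\,\big\|\max_i|D_i|\big\|_k .
$$

**F4** (Bitouzé, Laurent, and Massart, 1999). Let $\widehat F_1$ be the Kaplan–Meier estimator of a distribution function $F_1$, based on $n$ observations under independent censoring with distribution function $F_2$. For an absolute constant $c$ and all $t>0$,

$$
P\big\{\sqrt n\,\sup|(1-F_2)(\widehat F_1-F_1)|>t\big\}\le2.5\,e^{-2t^2+ct}.
$$

Apply F4 with $C$ as the variable of interest, and take left limits. Under A4, this gives

$$
P\Big\{\sup_{y\le y_0}|\widehat G(y)-G(y)|>\frac{t}{(1-\delta_2)\sqrt n}\Big\}\le2.5\,e^{-2t^2+ct}. \tag{S.1}
$$

### S2. Proof of Proposition 1

Assumption A1 follows from F1. Assumption A3 holds with $s_n=2$ and $K=3$, and A5 is clear. Because $Y$ has the sign of $U$ and $y_0=0$, A4 holds with $\delta_2=1/2$. By (3.1),

$$
E(\epsilon\mid\boldsymbol X)=I(U\le0)E(\varepsilon\mid\boldsymbol X)=0.
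$$

Moreover, $\epsilon$ is bounded, and $\sigma>0$ does not depend on $n$. Hoeffding's inequality gives A2 with $q(t)=ct^2$, including the reading in Remark 1. Condition (3.2) follows.

Let $\mathbf X_{(j)}$ be the $j$th column of $\mathbf X$. The variables $U,X_2,\dots,X_p$ are independent, and $\widehat{\boldsymbol Y}$ is a function of the $U_i$, $\xi_i$, and $C_i$. With probability tending to one, $\widehat{\boldsymbol Y}\ne\mathbf 0$. Given such a $\widehat{\boldsymbol Y}$, the variables

$$
g_j=\mathbf X_{(j)}^{\mathsf T}\widehat{\boldsymbol Y}/\|\widehat{\boldsymbol Y}\|,\qquad j\ge2,
$$

are independent and standard normal.

Next, we use the fact that a high-dimensional Gram matrix is nearly scalar (Hall, Marron, and Neeman, 2005). By F1 and a union bound, $\max_j\|\mathbf X_{(j)}\|=O_P(\sqrt n)$. Applying F1 to the last $p-2$ columns gives

$$
\|\mathbf X\mathbf X^{\mathsf T}/p-\mathbf I\|=O_P(\sqrt{n/p}+n/p)=O_P(1/n).
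$$

Consequently,

$$
\max_{j\ge2}\Big|\frac{p\widehat\beta_j}{\|\widehat{\boldsymbol Y}\|}-g_j\Big|\le\max_j\|\mathbf X_{(j)}\|\,\big\|p(\mathbf X\mathbf X^{\mathsf T})^{-1}-\mathbf I\big\|=O_P(n^{-1/2}). \tag{S.2}
$$

By (S.1), $\|\widehat{\boldsymbol Y}\|=O_P(\sqrt n)$. Hence $\widehat\beta_2=O_P(\sqrt n/p)=o_P(\gamma_n)$, although $2\in\mathcal M_\star$. This proves that $P(\mathcal S_1)$ and $P(\mathcal S_2)$ tend to zero.

Now fix $L>0$. With probability tending to one, a positive fraction of the $p-2$ inactive indices have $|g_j|>L+1$. If also $|g_2|\le L$, then (S.2) shows that all of them outrank index $2$. Because $d_n=o(p)$, we obtain $\limsup P(\mathcal S_3)\le P\{|N(0,1)|>L\}$. Let $L\to\infty$.

The last three paragraphs apply equally to independent normal errors, and to the uncensored case $\widehat{\boldsymbol Y}=\boldsymbol Y$. $\square$

### S3. A lemma for normal rows

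Let $N=p-n+1$, so that $N\asymp p$. Represent $\mathbf Q$ as the projection onto the null space of $\boldsymbol\Gamma\Sigma^{1/2}$, where $\boldsymbol\Gamma$ is an $(n-1)\times p$ standard normal matrix. Let the $N$ columns of $\mathbf V$ be an orthonormal basis of the null space of $\boldsymbol\Gamma$. Then $\mathbf Q$ projects onto the range of $\Sigma^{-1/2}\mathbf V$, so

$$
\lambda_-\mathbf V\mathbf V^{\mathsf T}\preceq\Sigma^{1/2}\mathbf Q\Sigma^{1/2}=\mathbf V(\mathbf V^{\mathsf T}\Sigma^{-1}\mathbf V)^{-1}\mathbf V^{\mathsf T}\preceq\lambda_+\mathbf V\mathbf V^{\mathsf T}. \tag{S.3}
$$

In particular, $N\lambda_-\le\operatorname{tr}(\mathbf Q\Sigma)\le N\lambda_+$. By rotation invariance, $E\mathbf V\mathbf V^{\mathsf T}=(N/p)\mathbf I$.

**Lemma 1.** *Let $(\boldsymbol x_i,f_i)$, $i\le n$, be independent and identically distributed, with $\boldsymbol x_i\sim N(\mathbf 0,\Sigma)$ and $\|f_i\|_r\lesssim\sqrt r$ for all $r\ge1$. Let $\mathbf A$ have rows $\boldsymbol x_i^{\mathsf T}$, and put $F=\boldsymbol e_j^{\mathsf T}\mathbf A^+\boldsymbol f$. If $p>m_0n$ and $\log n\le k\le n^{1/3}$, then*

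$$
\big\|F-\boldsymbol e_j^{\mathsf T}\mathbf H\,E(\boldsymbol x_1f_1)\big\|_k\lesssim K^{3/2}\sqrt{nk}/p .
$$

*Proof.* Let $\boldsymbol b_i$ be the shortest solution of the equations $\boldsymbol x_l^{\mathsf T}\boldsymbol b=f_l$, $l\ne i$. Let $\mathbf Q_i$ project onto the orthogonal complement of $\{\boldsymbol x_l:l\ne i\}$. Then

$$
\mathbf A^+\boldsymbol f=\boldsymbol b_i+(f_i-\boldsymbol x_i^{\mathsf T}\boldsymbol b_i)\frac{\mathbf Q_i\boldsymbol x_i}{\boldsymbol x_i^{\mathsf T}\mathbf Q_i\boldsymbol x_i}, \tag{S.4}
$$

because the right side lies in the row space of $\mathbf A$ and solves all $n$ equations.

Let $\|\cdot\|_{r,i}$ be the $L^r$ norm over the $i$th pair, with the other pairs held fixed. For $1\le r\le3k$,

$$
\begin{gathered}
\|f_i-\boldsymbol x_i^{\mathsf T}\boldsymbol b_i\|_{r,i}\lesssim\sqrt r\,(1+\sqrt{\lambda_+}\|\boldsymbol b_i\|),\\
\|\boldsymbol e_j^{\mathsf T}\mathbf Q_i\boldsymbol x_i\|_{r,i}\lesssim\sqrt{r\lambda_+},\qquad
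\|(\boldsymbol x_i^{\mathsf T}\mathbf Q_i\boldsymbol x_i)^{-1}\|_{r,i}\lesssim\frac1{p\lambda_-}.
\end{gathered} \tag{S.5}
$$

The first two bounds follow from normal moments and the assumption on $f_i$. For the third, (S.3) bounds the quadratic form below by $\lambda_-$ times a $\chi_N^2$ variable, and $E(\chi^2_N)^{-r}=\prod_{l=1}^r(N-2l)^{-1}$ for integers $r<N/2$.

*The fluctuation.* Put $h_i=F-\boldsymbol e_j^{\mathsf T}\boldsymbol b_i$. By (S.4), (S.5), and Hölder's inequality,

$$
\|h_i\|_{r,i}\lesssim rL_i\quad(2\le r\le k),\qquad L_i=\frac Kp\big(1+\sqrt{\lambda_+}\|\boldsymbol b_i\|\big).
$$

We have $\|\boldsymbol b_i\|\le\lambda_-^{-1/2}\|\boldsymbol\Gamma^+\|\,\|\boldsymbol f\|$, where $\boldsymbol\Gamma\Sigma^{1/2}$ is $\mathbf A$ without its $i$th row. By F2, the $L^{2k}$ norm of $\|\boldsymbol\Gamma^+\|$ is $O(p^{-1/2})$. The $f_i$ are independent and sub-Gaussian, so $Ee^{c\|\boldsymbol f\|^2}\le2^n$ for some $c>0$. Thus, the $L^{2k}$ norm of $\|\boldsymbol f\|$ is $O(\sqrt n)$. By the Cauchy–Schwarz inequality, $\|L_i\|_k\lesssim K^{3/2}/p$.

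Let $E_i$ denote expectation given the first $i$ pairs. Because $\boldsymbol b_i$ does not involve the $i$th pair,

$$
D_i:=(E_i-E_{i-1})F=(E_i-E_{i-1})h_i .
$$

Hence $E_{i-1}D_i^2\le E_{i-1}h_i^2\lesssim E_{i-1}L_i^2$. Also, $\|\max_i|D_i|\|_k\le2n^{1/k}\|h_1\|_k\lesssim k\|L_1\|_k$, because $k\ge\log n$. Now F3 and $k\le n^{1/3}$ give

$$
\|F-EF\|_k\lesssim(\sqrt{nk}+k^2)\|L_1\|_k\lesssim K^{3/2}\sqrt{nk}/p .
$$

*The mean.* Taking $\boldsymbol f$ to be the $i$th coordinate vector in (S.4) identifies the $i$th column of $\mathbf A^+$. Therefore,

$$
EF=nE\Big(\frac{f_1\,\boldsymbol e_j^{\mathsf T}\mathbf Q_1\boldsymbol x_1}{\boldsymbol x_1^{\mathsf T}\mathbf Q_1\boldsymbol x_1}\Big).
$$

If the denominator is replaced by $\theta=\operatorname{tr}(\mathbf Q_1\Sigma)$, then, by independence, this expression becomes exactly $\boldsymbol e_j^{\mathsf T}\mathbf HE(\boldsymbol x_1f_1)$. The relative error of the replacement satisfies

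$$
\Big\|\frac{\boldsymbol x_1^{\mathsf T}\mathbf Q_1\boldsymbol x_1}{\theta}-1\Big\|_{2,1}^2=\frac{2\operatorname{tr}\{(\mathbf Q_1\Sigma)^2\}}{\theta^2}\le\frac{2\lambda_+}{\theta}\lesssim\frac Kp .
$$

By (S.5) and Hölder's inequality with exponents $6,6,6,2$, the replacement changes $EF$ by at most a constant times $n(K/p)\sqrt{K/p}\le K^{3/2}\sqrt n/p$. $\square$

### S4. Proof of Theorem 1

*Step 1: rescaling the rows.* If $\boldsymbol X$ is normal, put $\rho_i=J_i=1$. Otherwise, take independent chi variables $R_i$ with $p$ degrees of freedom, independent of everything else, and put

$$
\rho_i=R_i/\|\boldsymbol Z_i\|,\qquad J_i=I(\|\boldsymbol Z_i\|^2\ge p/m_1).
$$

By spherical symmetry, $\boldsymbol x_i=\rho_i\boldsymbol X_i\sim N(\mathbf 0,\Sigma)$. (If $\boldsymbol Z_i=\mathbf 0$, set $\rho_i=0$ and draw $\boldsymbol x_i$ independently from this law.) Averaging $\rho_i^2J_i$ over $R_i$ gives $w(\boldsymbol X_i)$.

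On the event in A1, every $\|\boldsymbol Z_i\|^2/p$ lies in $[1/m_1,m_1]$, so every $J_i$ equals one. By F1, outside a further event of probability $O(e^{-cn})$, we have $\min_i\rho_i\gtrsim1$ and $\|\mathbf A\boldsymbol e_j\|+\|\mathbf A\boldsymbol\beta_\star\|\lesssim\sqrt n$. Here, we used $\operatorname{Var}(U)\lesssim1$.

It follows that there is an event $\mathcal E$, determined by $\mathbf X$, with $P(\mathcal E^c)\lesssim e^{-cn}$, on which the bounds in A1 hold and $\|\mathbf X\boldsymbol e_j\|+\|\mathbf X\boldsymbol\beta_\star\|\lesssim\sqrt n$. On $\mathcal E$, the vector $\boldsymbol a=(\mathbf X\mathbf X^{\mathsf T})^{-1}\mathbf X\boldsymbol e_j$ satisfies

$$
\|\boldsymbol a\|\lesssim K\sqrt n/p,\qquad\text{and hence}\qquad t_n\|\boldsymbol a\|\lesssim r_n . \tag{S.6}
$$

Put $S_i=W_i-\tilde\epsilon_i=\Delta_iU_i/G(Y_i)+E(\epsilon_i\mid\boldsymbol X_i)$, so that $|S_i|\le|U_i|/\delta_1+\sigma_0$. Then

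$$
\widehat\beta_j=\sum_ia_iS_i+\sum_ia_i\tilde\epsilon_i+\sum_ia_i(\widehat Y_i-W_i). \tag{S.7}
$$

We bound the three terms on $\mathcal E$.

*Step 2: the signal.* Let $f_i=\rho_iJ_iS_i$. Then $|f_i|\le|\boldsymbol x_i^{\mathsf T}\boldsymbol\beta_\star|/\delta_1+\sigma_0\rho_iJ_i$, where $\rho_iJ_i$ either equals one or is at most $R_i\sqrt{m_1/p}$. Hence $\|f_i\|_r\lesssim\sqrt r$. Because $E(\tilde\epsilon_i\mid\boldsymbol X_i)=0$, we also have $E(\boldsymbol x_if_i)=\boldsymbol\omega$.

Rescaling linear equations does not change their shortest solution, so $\sum_ia_iS_i=\boldsymbol e_j^{\mathsf T}\mathbf A^+\boldsymbol f$ on $\mathcal E$. Apply Lemma 1 with $k=k_n$, followed by Markov's inequality. Outside an event of probability $e^{-k_n}$,

$$
\Big|\sum_ia_iS_i-\bar\beta_j\Big|\lesssim K^{3/2}\sqrt{nk_n}/p\lesssim r_n .
$$

*Step 3: the noise.* By A2′ and (S.6), the second term of (S.7) is $O(r_n)$ outside an event of probability $e^{1-q(t_n)}$.

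*Step 4: the estimated weights.* Use (S.1) with $t=2t_n$, and note that $t_n=o(\sqrt n)$ and $2t_n^2\ge k_n$. If $\Delta_i=1$, then $Y_i\le y_0$ and $G(Y_i)\ge\delta_1$. Thus, outside an event of probability $O(e^{-k_n})$,

$$
|\widehat Y_i-W_i|\lesssim t_nn^{-1/2}|W_i|\qquad\text{for all }i.
$$

By (S.6), it remains to show that $\sum_i|a_iW_i|\lesssim\sqrt n\|\boldsymbol a\|$. On $\mathcal E$, we have $\sum_i|a_iS_i|\le\|\boldsymbol a\|\|\boldsymbol S\|\lesssim\sqrt n\|\boldsymbol a\|$.

To bound $B=\sum_i|a_i\tilde\epsilon_i|$, work conditionally on $\mathbf X$. Then $EB\le\sigma_0\sqrt n\|\boldsymbol a\|$. Let $B'$ be an independent copy of $B$, let the $\xi_i$ be independent random signs, and put $v=\sigma_0t_n\|\boldsymbol a\|$. Because $P(B'\le2EB)\ge1/2$, symmetrization gives

$$
P(B>2EB+2v)\le2P(B-B'>2v)\le4P\Big(\Big|\sum_i\xi_ia_i\tilde\epsilon_i\Big|>v\Big)\le4e^{1-q(t_n)}.
$$

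The last inequality is A2′, applied with the signs held fixed. Outside this event, $B\lesssim\sqrt n\|\boldsymbol a\|$, and so the third term of (S.7) is $O(r_n)$. Adding the exceptional probabilities completes the proof. $\square$

### S5. Proof of Theorem 2

Note that $e^{-k_n/2}\le\zeta_n$ for large $n$.

(a) Admissibility and A6 give $\min_{j\in\mathcal M_\star}|\bar\beta_j|-M_3r_n>\gamma_n$ for large $n$. Apply Theorem 1 to the $s_n$ active coordinates. Because $\log s_n=o(k_n)$, we have $s_ne^{-k_n}\le\zeta_n$.

(b) Assumption A7 gives $\max_{j\notin\mathcal M_\star}|\bar\beta_j|+M_3r_n<\gamma_n$ for large $n$. Apply Theorem 1 to all $p$ coordinates. By (3.2), $pe^{-k_n}\le\zeta_n$ and $pe^{-q(t_n)}\le e^{-q(t_n)/2}$. This gives the bound for $\mathcal S_2$, and $\mathcal S_2\subset\mathcal S_3$ once $d_n\ge s_n$. Under the extra condition on $q$, apply Theorem 1 with $L^2M$ in place of $M$, and use $pe^{-q(Lt_n)}\le e^{-q(t_n)}$.

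(c) If A6 fails, then along a subsequence there are active indices $j_n$ with $|\bar\beta_{j_n}|=o(r_n\sqrt{\log n})$. The threshold $\gamma_n=|\bar\beta_{j_n}|+r_n(\log n)^{1/4}$ is admissible. By Theorem 1, $|\widehat\beta_{j_n}|<\gamma_n$ with probability tending to one, so both $\mathcal S_1$ and $\mathcal S_2$ fail.

If A7 fails, then along a subsequence there are inactive indices $j_n$ with $|\bar\beta_{j_n}|/r_n\to\infty$. The threshold $\gamma_n=\min\{|\bar\beta_{j_n}|/2,\,r_n(\log n)^{1/4}\}$ is admissible. By Theorem 1, $|\widehat\beta_{j_n}|>\gamma_n$ with probability tending to one, so $\mathcal S_2$ fails. In both cases, take $\gamma_n=r_n(\log n)^{1/4}$ off the subsequence. $\square$

### S6. Proofs of Propositions 2 and 3

*Proof of Proposition 2.* In case (ii), $|\epsilon|\le|\varepsilon|/\delta_1$ is conditionally sub-Gaussian, uniformly in $\boldsymbol X$. Thus, A2′ holds in both cases.

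We use the symmetry argument familiar from Li and Duan (1989). By (3.1), $E(W\mid\boldsymbol X)$ is a function of $U$. Hence, $\Sigma^{-1/2}\boldsymbol\omega$ is invariant under every orthogonal map that fixes $\Sigma^{1/2}\boldsymbol\beta_\star$. It follows that

$$
\boldsymbol\omega=\alpha\Sigma\boldsymbol\beta_\star,\qquad\alpha=E\{wUYI(Y\le y_0)\}/EU^2 .
$$

In case (i), $E\{\varepsilon I(Y\le y_0)\mid\boldsymbol X\}=0$, so $\alpha=E\{wU^2I(Y\le y_0)\}/EU^2$. In case (ii), $E(U\mid Y)=Y\,EU^2/EY^2$, so $\alpha=E\{Y^2I(Y\le y_0)\}/EY^2$.

In either case, $\alpha=E(\Theta^2I_{\mathcal A})$ for an event with $P(\mathcal A)\ge\delta_2-e^{-M_1n}$. Here, $\Theta$ is either standard normal or $\sqrt p$ times a coordinate of a uniform unit vector. Its density is at most one, so $\alpha\ge(\delta_2/8)^2\delta_2/4$ for large $n$.

The reflection that reverses the eigenvector $\boldsymbol\beta_\star$ commutes with $\Sigma$. It therefore preserves the law of $\mathbf Q$, and commutes with $\mathbf H$. Thus, $\boldsymbol\beta_\star$ is also an eigenvector of $\mathbf H$. Finally, (S.3) gives

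$$
\Sigma^{1/2}\mathbf H\Sigma^{1/2}\succeq\frac{n\lambda_-}{N\lambda_+}E\mathbf V\mathbf V^{\mathsf T}=\frac n{pK}\mathbf I .
$$

Hence, $\bar{\boldsymbol\beta}=\alpha\mathbf H\Sigma\boldsymbol\beta_\star$ equals $\boldsymbol\beta_\star$ times a scalar that is at least $\alpha n/(pK)$. $\square$

*Proof of Proposition 3.* In the notation of Section S3,

$$
\mathbf I-\mathbf Q=\Sigma^{1/2}\boldsymbol\Gamma^{\mathsf T}(\boldsymbol\Gamma\Sigma\boldsymbol\Gamma^{\mathsf T})^{-1}\boldsymbol\Gamma\Sigma^{1/2}\preceq\lambda_-^{-1}\Sigma^{1/2}(\mathbf I-\mathbf V\mathbf V^{\mathsf T})\Sigma^{1/2}.
$$

Taking expectations gives $(1-nK/p)\mathbf I\preceq E\mathbf Q\preceq\mathbf I$. Moreover, $p-nK\le\operatorname{tr}(\mathbf Q\Sigma)\le p$, and $nK/p\to0$. Hence $\|(p/n)\mathbf H-\mathbf I\|\lesssim nK/p$.

Because $w\le m_1$ and $EY^2\lesssim1$, (3.1) and the Cauchy–Schwarz inequality give $\|\boldsymbol\omega\|\lesssim\sqrt K$. Therefore,

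$$
\|\bar{\boldsymbol\beta}-(n/p)\boldsymbol\omega\|\lesssim\frac np\cdot\frac{nK^{3/2}}p\lesssim\frac np\,n^{(3\tau-1)/2}=O(r_n),
$$

where the last step uses $5\tau+2\kappa<1$. A perturbation of order $r_n$ affects neither A6 nor A7. $\square$

## References

Bitouzé, D., Laurent, B. and Massart, P. (1999). A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Ann. Inst. H. Poincaré Probab. Statist.* **35**, 735–763.

Dereziński, M., Liang, F., Liao, Z. and Mahoney, M. W. (2020). Precise expressions for random projections: Low-rank approximation and randomized Newton. arXiv:2006.10653.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Statist. Soc. B* **70**, 849–911.

Fang, Y. and Xu, J. (2020). Joint variable screening in accelerated failure time models. *Statistica Sinica* **30**, 467–485.

Greville, T. N. E. (1960). Some applications of the pseudoinverse of a matrix. *SIAM Review* **2**, 15–22.

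Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review* **53**, 217–288.

Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *J. R. Statist. Soc. B* **67**, 427–444.

Han, Q. and Xu, X. (2023). The distribution of ridgeless least squares interpolators. arXiv:2307.02044.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.* **17**, 1009–1052.

Misiakiewicz, T. and Saeed, B. (2024). A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679–1706.

Song, R., Lu, W., Ma, S. and Jeng, X. J. (2014). Censored rank independence screening for high-dimensional survival data. *Biometrika* **101**, 799–814.

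Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

Wang, X. and Leng, C. (2016). High dimensional ordinary least squares projection for screening variables. *J. R. Statist. Soc. B* **78**, 589–611.

Wang, X., Leng, C. and Boot, T. (2021). Wang and Leng (2016), High-dimensional ordinary least-squares projection for screening variables. *J. R. Statist. Soc. B* **83**, 880–881.

Wang, X., Leng, C. and Dunson, D. B. (2015). On the consistency theory of high dimensional variable screening. arXiv:1502.06895.
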